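# How many measurements can an augmented term save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex term is often added to a convex recovery model so that a dual gradient algorithm applies. The augmented model can also recover signals that the original model misses. We determine how large this effect can be under Gaussian measurements. For every gauge, the quadratic term saves at most half a measurement, even if its weight is chosen with knowledge of both the signal and the sensing matrix. We also bound the number of measurements that the term can cost. Both bounds compare entire distributions, hold in every dimension, and are sharp. The proofs rest on two comparison inequalities for the Grassmann angles of convex cones.

## 1 Introduction

Augmented convex models have two motivations. One is computational: Zhang, Cheng and Yin [15] show that once $\frac1{2\tau}\|x\|_2^2$ is added to a norm or gauge, a simple dual gradient iteration converges. The other, also raised in [15], is that the added term may express useful information about the signal, as in the elastic net [16]. This suggests a question: *can the augmented model recover a signal from fewer measurements than the original one, and if so, how many fewer?*

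Earlier work mostly bounds the loss. Paper [9] shows, for the $\ell_1$ and nuclear norms, that the usual recovery conditions change little when $\tau$ is at least ten times the dual norm $\|x^0\|_\diamond$ of the signal. For the same two norms, paper [3] bounds the number of Gaussian measurements needed as a function of $\tau$. Limits on the gain follow from work on combined regularizers [8, 10, 11]. For a norm $J$ on $\mathbb R^n$ with Lipschitz constant $L$, these results require roughly $nJ(x^0)^2/(L\|x^0\|_2)^2$ measurements. For the $\ell_1$ norm and an $s$-sparse signal, that number is at most $s$, while the original model needs about $2s\log(n/s)$ when $s\ll n$.

This paper compares the two models directly. Let $M$ and $M_\tau$ be the numbers of Gaussian measurements at which the original and augmented models first recover $x^0$. Let $M_*$ be the minimum of $M_\tau$ over $\tau$. For every norm, we prove
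$$\mathbb EM-\tfrac12\ \le\ \mathbb EM_*\ \le\ \mathbb EM_\tau\ \le\ \big(1+\|x^0\|_\diamond/\tau\big)^2\,\mathbb EM,$$
and neither outer bound can be improved. We also prove sharp inequalities between the recovery probabilities themselves, valid for all gauges. Unlike estimates obtained from the phase transition theorem [1], they have no square-root error term.

## 2 Augmented models with Gaussian measurements

Let $J:\mathbb R^n\to\mathbb R$ be a gauge, that is, a nonnegative, convex, positively homogeneous function. Fix a signal $x^0$ with $J(x^0)>0$. Take a sequence of independent standard Gaussian vectors in $\mathbb R^n$, and let $A_m$ have the first $m$ of them as its rows. We study
$$\min\ J(x)\quad\text{subject to } A_mx=A_mx^0 \tag{1}$$
and
$$\min\ J(x)+\tfrac1{2\tau}\|x\|_2^2\quad\text{subject to } A_mx=A_mx^0. \tag{2}$$

A model *recovers* $x^0$ if $x^0$ is a minimizer. It is then the only minimizer: always for (2), and almost surely for (1) by Lemma 4 below. Recovery persists as $m$ grows. Let $M$ and $M_\tau$ be the least $m$ for which (1) and (2), respectively, recover $x^0$. Put
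$$M_\infty=M,\qquad M_*=\min_{0<\tau\le\infty}M_\tau .$$
These numbers lie in $\{1,\dots,n\}$ almost surely. The minimizing $\tau$ may depend on the signal and on the matrix.

Write $F=\partial J(x^0)$. By homogeneity, this compact convex set lies in the hyperplane $\{z:\langle z,x^0\rangle=J(x^0)\}$, so $0\notin F$. The optimality condition reads
$$M_\tau\le m\iff (F+x^0/\tau)\cap\operatorname{range}A_m^T\ne\emptyset,\qquad 0<\tau\le\infty. \tag{3}$$
Two examples show that the augmented term can help.

*Example 1* (Augmented $\ell_1$ model with tuned $\tau$). Let $J=\|\cdot\|_1$, and let $x^0$ have no zero entry. Then $F=\{\operatorname{sign}x^0\}$ and $M=n$. Up to a null event, $M_*\le n-1$ exactly when the hyperplane $\operatorname{range}A_{n-1}^T$ separates $x^0$ from $\operatorname{sign}x^0$. This has probability $\theta/\pi$, where $\theta$ is the angle between the two vectors. For $x^0=(1,\varepsilon,\dots,\varepsilon)$, the probability tends to $1/2$ as $\varepsilon\downarrow0$ and then $n\to\infty$.

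*Example 2* (Augmented fused Lasso with fixed $\tau$). Let $J(x)=|x_1-x_2|+|x_2-x_3|+\lambda\|x\|_1$ with $\lambda>0$, and let $x^0=(1,1,0)$. In suitable orthonormal coordinates, $F+x^0/\tau=R\times\{H\}$, where
$$R=\big[-\tfrac3{\sqrt2},\tfrac1{\sqrt2}\big]\times[-1-\lambda,-1+\lambda],\qquad H=\tfrac{1+2\lambda}{\sqrt2}+\tfrac{\sqrt2}{\tau}.$$
Hence
$$\mathbb P(M_\tau=1)=\frac1{2\pi}\int_RH(H^2+\|w\|_2^2)^{-3/2}\,dw.$$
The $H$-derivative of the integrand is $(\|w\|_2^2-2H^2)(H^2+\|w\|_2^2)^{-5/2}$. At $\tau=\infty$, it converges uniformly to $w_1^2(3/2+w_1^2)^{-5/2}$ as $\lambda\downarrow0$. So for small $\lambda$ and all large finite $\tau$, we have $\mathbb P(M_\tau=1)>\mathbb P(M=1)$.

Section 3 develops the geometric tools. Section 4 bounds the gain and the cost of the quadratic term, and Section 5 treats other perturbations.

## 3 A comparison principle

We first collect facts on Grassmann angles. We then differentiate these angles with respect to a Gram matrix and relate them to recovery.

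### 3.1 Grassmann angles

For $j\ge1$, let $G$ be a $j\times n$ standard Gaussian matrix. For a nonempty compact or open set $K\subset\mathbb R^n$, define
$$u_j(K)=\mathbb P\big(0\in\operatorname{conv}(GK)\big).$$
Set $u_j(K)=1$ for $j\le0$. These numbers are unchanged by linear isometric embeddings, by passing to $\operatorname{conv}K$, and by multiplying the points of $K$ by positive scalars. Call $K$ *admissible* if it is nonempty and compact and $0\notin\operatorname{conv}K$. In that case the $u_j(K)$ are the Grassmann angles of the convex cone generated by $K$; see [6].

**Lemma 1.** *Let $K$ be admissible. Almost surely, $0$ is not a boundary point of $\operatorname{conv}(GK)$. If compact sets $K_i$ converge to $K$ in the Hausdorff distance, then $u_j(K_i)\to u_j(K)$.*

*Proof.* Choose a unit vector $v$ with $\langle v,\cdot\rangle>0$ on $K$. Positive rescaling of the points of $K$ does not affect whether $0$ lies in $\operatorname{conv}(GK)$ or in its interior. For the first claim we may therefore assume $K\subset v+v^\perp$. Then
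$$\operatorname{conv}(GK)=Gv+\operatorname{conv}G(K-v),$$
and the two summands are independent. Since the boundary of a convex set has measure zero, the first claim follows.

If $0$ is interior or exterior to $\operatorname{conv}(GK)$, the same holds for $\operatorname{conv}(GK_i)$ when $i$ is large. Dominated convergence gives the second claim. ∎

A closed convex cone $C\subset\mathbb R^n$ has *intrinsic volumes* $v_0(C),\dots,v_n(C)$, which form a probability distribution. Set $v_k=0$ for all other $k$. We use the following standard facts; see [13, §6.5] and [1, §5].

1. If $C$ is polyhedral, $v_k(C)$ is the sum, over its $k$-dimensional faces, of the internal angle times the external angle.
2. The product rule holds: $v_k(C\times C')=\sum_iv_i(C)v_{k-i}(C')$.
3. By the Crofton and Gauss–Bonnet formulas, for admissible $K$, $C=\operatorname{cone}K$, and every integer $j$,
$$u_j(K)=2\big(v_{j+1}(C)+v_{j+3}(C)+\cdots\big). \tag{4}$$

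For admissible $K$ and $L$, put $K\oplus L=(K\times\{0\})\cup(\{0\}\times L)$. This admissible set generates $\operatorname{cone}K\times\operatorname{cone}L$. Facts 2 and 3 give
$$u_j(K\oplus L)=\sum_kv_k(\operatorname{cone}L)\,u_{j-k}(K). \tag{5}$$
If $L$ is a single point, the weights in (5) are $v_0=v_1=\frac12$.

### 3.2 Variation of the Gram matrix

For an admissible finite family $z_1,\dots,z_N$, the number $u_j$ depends only on the Gram matrix $\Sigma$, and we write $u_j(\Sigma)$. Let $e_i$ denote the standard basis vectors. Applying Lemma 1 to the points $(z_i,\sqrt\varepsilon\,e_i)\in\mathbb R^{n+N}$ gives
$$u_j(\Sigma+\varepsilon I)\to u_j(\Sigma)\qquad(\varepsilon\downarrow0). \tag{6}$$

If $\Sigma$ is positive definite, the cone is simplicial and its faces correspond to the sets $S\subset\{1,\dots,N\}$. Let $\Sigma_S$ be the principal submatrix on $S$, and let $\Sigma/\Sigma_S$ be its Schur complement. Let $\Phi(\Gamma)$ be the probability that all coordinates of an $\mathcal N(0,\Gamma)$ vector are positive, with $\Phi=1$ for the empty matrix. The external and internal angles at $S$ are
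$$\alpha_S=\Phi(\Sigma/\Sigma_S),\qquad \beta_S=\Phi(\Sigma_S^{-1})=\frac{\sqrt{\det\Sigma_S}}{(2\pi)^{|S|/2}}\int_{\mathbb R_+^S}e^{-\lambda^T\Sigma_S\lambda/2}\,d\lambda. \tag{7}$$

The next lemma is a consequence of Schläfli's differential formula. Cancellations of this kind are known from piecewise flat geometry [4]. We include a proof of the form that we need.

**Lemma 2.** *Along a smooth path of positive definite matrices $\Sigma(t)$, for every $j\ge0$,*
$$\frac d{dt}u_j(\Sigma)=2\sum_{|S|=j+1}\alpha_S\,\beta_S'.$$

*Proof.* Let $\Gamma(t)$ be a smooth path of positive definite covariance matrices with correlations $\rho_{il}$. Plackett's identity [12] states that
$$\Phi(\Gamma)'=\frac1{2\pi}\sum_{i<l}(\arcsin\rho_{il})'\,\Phi(\Gamma^{il}),$$
where $\Gamma^{il}$ is the covariance of the other coordinates, conditional on coordinates $i$ and $l$.

Let $S=T\cup\{i,l\}$ with distinct $i,l\notin T$. Let $r_{T,S}$ be the correlation of $i$ and $l$ in $\Sigma/\Sigma_T$. The $\{i,l\}$ blocks of $\Sigma_S^{-1}$ and $\Sigma/\Sigma_T$ are inverse to each other, so the correlation of $i$ and $l$ in $\Sigma_S^{-1}$ is $-r_{T,S}$. Moreover,
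$$(\Sigma/\Sigma_T)^{il}=\Sigma/\Sigma_S,\qquad(\Sigma_S^{-1})^{il}=\Sigma_T^{-1}.$$
Applying Plackett's identity to $\alpha_T$ and to $\beta_S$, we obtain
$$\sum_{|T|=k}\beta_T\alpha_T'=\frac1{2\pi}\sum_{\substack{T\subset S\\|T|=k,\ |S|=k+2}}\beta_T\alpha_S(\arcsin r_{T,S})'=-\sum_{|S|=k+2}\alpha_S\beta_S'.$$
Put $b_k=\sum_{|S|=k}\alpha_S\beta_S'$. Since $v_k=\sum_{|S|=k}\alpha_S\beta_S$, we have $v_k'=b_k-b_{k+2}$. The derivative of (4) therefore telescopes to $2b_{j+1}$. ∎

We can now prove our first comparison: among mutually non-obtuse positions of two cones, the orthogonal one maximizes every Grassmann angle of their sum.

**Lemma 3.** *Let $K,L\subset\mathbb R^n$ be admissible, with $\langle z,w\rangle\ge0$ for all $z\in K$ and $w\in L$. Then $u_j(K\cup L)\le u_j(K\oplus L)$ for every $j$.*

*Proof.* We may assume $j\ge1$. For $z\in\operatorname{conv}K$, $w\in\operatorname{conv}L$ and $t\in[0,1]$,
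$$\|tz+(1-t)w\|_2^2\ge t^2\|z\|_2^2+(1-t)^2\|w\|_2^2>0.$$
Thus $K\cup L$ is admissible. By Lemma 1, it suffices to treat finite $K$ and $L$.

Let $P$ and $Q$ be their Gram matrices, each increased by $\varepsilon I$. Let $B$ be the entrywise nonnegative matrix of inner products between $K$ and $L$. The matrix
$$\Sigma(t)=\begin{pmatrix}P&tB\\tB^T&Q\end{pmatrix}$$
is positive definite at $t=0$ and $t=1$, hence on $[0,1]$.

We claim that every $\beta_S$ is nonincreasing in $t$. It is constant if $S$ lies in one block. Otherwise, let $P_S,Q_S,B_S$ be the corresponding submatrices, and let $\sigma_i<1$ be the singular values of $P_S^{-1/2}B_SQ_S^{-1/2}$. Then
$$\det\Sigma_S(t)=\det P_S\,\det Q_S\prod_i(1-t^2\sigma_i^2),$$
which is nonincreasing. The integrand in (7) is also nonincreasing, because $B$ and $\lambda$ are nonnegative. This proves the claim.

Lemma 2 now gives $u_j(\Sigma(1))\le u_j(\Sigma(0))$. Let $\varepsilon\downarrow0$ and use (6). ∎

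### 3.3 Dual certificates

**Lemma 4.** *For $m\ge0$ and $0<\tau\le\infty$,*
$$\mathbb P(M_\tau\le m)=u_{n-m}(F+x^0/\tau).$$
*Almost surely on the event $M\le m$, the signal $x^0$ is the only solution of (1).*

*Proof.* The case $m\ge n$ is immediate. For $m<n$, the range of $A_m^T$ has the same law as the kernel of an $(n-m)\times n$ standard Gaussian matrix $G$. The formula follows from (3).

Identify these two subspaces, so that $\ker A_m=\operatorname{range}G^T$. By Lemma 1, almost surely on $\{M\le m\}$ we have $0\in\operatorname{int}(GF)$. Then the directional derivative $J'(x^0;G^T\xi)=\max_{z\in F}\langle Gz,\xi\rangle$ is positive for every $\xi\ne0$, which gives uniqueness. ∎

## 4 Recovery analysis

### 4.1 The gain

**Theorem 1.** *For every gauge $J$, every $x^0$ with $J(x^0)>0$, and every $m\ge0$,*
$$\mathbb P(M_*\le m)\le\tfrac12\,\mathbb P(M\le m)+\tfrac12\,\mathbb P(M\le m+1). \tag{8}$$
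*In particular, $0\le\mathbb E(M-M_*)\le\frac12$.*

*Proof.* By (3), if $M_*\le m$, then the range of $A_m^T$ meets $\operatorname{conv}(F\cup\{x^0\})$. As in Lemma 4, the latter event has probability $u_{n-m}(F\cup\{x^0\})$. Every $z\in F$ satisfies $\langle z,x^0\rangle=J(x^0)>0$. Hence Lemma 3 and (5) give
$$u_{n-m}(F\cup\{x^0\})\le\tfrac12u_{n-m}(F)+\tfrac12u_{n-m-1}(F).$$
By Lemma 4, this proves (8). Since $M_*\le M$, inequality (8) is equivalent to
$$\mathbb P(M_*\le m<M)\le\tfrac12\,\mathbb P(M=m+1).$$
Summing over $m$ gives the bound on the mean. ∎

Example 1 shows that the constant $\frac12$ is optimal already for the $\ell_1$ norm. More is true: equality in (8) can be approached for all $m$ at once, with a nonrandom $\tau$, starting from any recovery problem.

**Proposition 1.** *Let $M^0$ be the number $M$ associated with any gauge and signal in $\mathbb R^{n-1}$. There are norms $J_\varepsilon$ on $\mathbb R^n$ such that, for $x^0=e_n$, $\tau=1/\varepsilon$ and $\varepsilon\downarrow0$,*
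$$M\to M^0+1,\qquad M_\tau\to M^0+1-V$$
*in distribution. Here $V$ is uniform on $\{0,1\}$ and independent of $M^0$.*

*Proof.* Let $K\subset\mathbb R^{n-1}$ be the subdifferential in the given problem, and put $K_\varepsilon=\operatorname{conv}(K\cup\varepsilon^2K)$. Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^{n-1}$. Define $J_\varepsilon$ as the support function of the convex hull of $\pm(K_\varepsilon\times\{\varepsilon^3\})$ and $\mathcal B\times\{0\}$. This is a norm, and $F=K_\varepsilon\times\{\varepsilon^3\}$.

Put $H=\varepsilon^3+\varepsilon$. Rescaling points and using Lemma 1, we find
$$u_j(F)=u_j\big((K\times\{\varepsilon^3\})\cup(K\times\{\varepsilon\})\big)\to u_j(K),$$
$$u_j(F+\varepsilon e_n)=u_j\big((K\times\{H\})\cup(\tfrac{\varepsilon^2}HK\times\{1\})\big)\to u_j(K\oplus\{1\}).$$
The result follows from Lemma 4 and (5). ∎

**Remark 1.** Theorem 1 also limits the algorithm of [15],
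$$x^{k+1}=\tau\operatorname{prox}_J(A_m^Ty^k),\qquad y^{k+1}=y^k+hA_m(x^0-x^{k+1}).$$
If an iterate equals $cx^0$ with $c>0$, then $A_m^Ty^k\in F+cx^0/\tau$, so $M_*\le m$. This argument does not use the rule for updating $y^k$. Thus early stopping, rescaling of the output, and acceleration cannot give exact recovery from fewer than $M_*$ measurements.

### 4.2 The cost

Let $\bar z$ be the point of the affine hull of $F$ nearest to the origin. This is the generalized sign vector of [14]. Define
$$\kappa=\frac{\|\bar z+x^0/\tau\|_2}{\|\bar z\|_2}.$$
Since $\langle\bar z,x^0\rangle=J(x^0)>0$, we have $\|\bar z\|_2\ge J(x^0)/\|x^0\|_2$ and
$$1\le\kappa\le1+\frac{\|x^0\|_2^2}{\tau J(x^0)}. \tag{9}$$
If $J$ is a norm, the right-hand side is at most $1+\|x^0\|_\diamond/\tau$.

The sharp comparison counts measurements in pairs. Put $W=\lceil M/2\rceil-1$ and $W_\tau=\lceil M_\tau/2\rceil-1$. Thus $W\ge l$ means $M>2l$. Let $\operatorname{Bin}(W_\tau,p)$ denote a variable that, given $W_\tau$, is binomial with these parameters.

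**Theorem 2.** *For every gauge $J$, every $x^0$ with $J(x^0)>0$, every $\tau>0$, and every integer $l\ge1$,*
$$\mathbb P\big(\operatorname{Bin}(W_\tau,\kappa^{-2})\ge l\big)\le\mathbb P(W\ge l). \tag{10}$$
*Moreover,*
$$\mathbb P\big(M_\tau>2\lceil\kappa^2l\rceil\big)\le2\,\mathbb P(M>2l),\qquad \mathbb EM_\tau-1\le\kappa^2(\mathbb EM-1). \tag{11}$$

*Proof.* **Step 1: the augmented term acts as a linear map.** Both $\bar z$ and $x^0$ are orthogonal to $F-\bar z$. Hence some orthogonal map fixes $F-\bar z$ pointwise and sends $\bar z+x^0/\tau$ to $\kappa\bar z$. It carries $F+x^0/\tau$ onto $TF$, where
$$T=I+(\kappa-1)vv^T,\qquad v=\bar z/\|\bar z\|_2.$$

Let $\mathcal D=\{d:\max_{z\in F}\langle z,d\rangle<0\}$. This open convex set contains $-x^0$ but not $0$. Model (1) fails exactly when $\ker A_m$ meets $\mathcal D$. The corresponding set for $TF$ is $T^{-1}\mathcal D$. By rotation invariance,
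$$\mathbb P(M>m)=u_m(\mathcal D),\qquad\mathbb P(M_\tau>m)=u_m(T^{-1}\mathcal D). \tag{12}$$

**Step 2: a differential inequality.** Take points $d_1,\dots,d_N\in\mathcal D$ with Gram matrix $\Sigma^0$, and put $c_i=\langle d_i,v\rangle$. For $\varepsilon>0$ and $0\le s\le\log\kappa$, define
$$\Sigma(s)=\Sigma^0-(1-e^{-2s})cc^T+\varepsilon I,\qquad q_m(s)=u_m(\Sigma(s)).$$
Apart from $\varepsilon I$, the endpoints of this path are the Gram matrices of $(d_i)$ and $(T^{-1}d_i)$. Note that $q_m=0$ for $m\ge N$.

With $w=e^{-s}c$, we have $\Sigma'=-2ww^T$ and $\Sigma-ww^T=\Sigma^0-cc^T+\varepsilon I\succ0$. Fix $S$ with $|S|=m+1$, and put $r=w_S^T\Sigma_S^{-1}w_S$. Then $0\le r\le1$.

We differentiate (7). The logarithmic derivative of $\sqrt{\det\Sigma_S}$ is $-r$. The derivative of the exponent is $\langle w_S,\lambda\rangle^2$, which is at most $r\,\lambda^T\Sigma_S\lambda$ by Cauchy–Schwarz. Integration along rays gives
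$$\int_{\mathbb R_+^S}\lambda^T\Sigma_S\lambda\ e^{-\lambda^T\Sigma_S\lambda/2}\,d\lambda=(m+1)\int_{\mathbb R_+^S}e^{-\lambda^T\Sigma_S\lambda/2}\,d\lambda.$$
Therefore $\beta_S'\le mr\beta_S\le m\beta_S$. Lemma 2 and (4) yield
$$q_m'\le2m\,v_{m+1}=m\,(q_m-q_{m+2}). \tag{13}$$

**Step 3: integration.** Let $f_s(i)=\mathbb P(\operatorname{Bin}(i,e^{-2s})\ge l)$. For $i\ge1$, put
$$\Delta_s(i)=f_s(i)-f_s(i-1)=e^{-2s}\,\mathbb P\big(\operatorname{Bin}(i-1,e^{-2s})=l-1\big)\ge0.$$
Differentiating the binomial tail gives $\partial_sf_s(i)=-2i\Delta_s(i)$. Define
$$\Psi(s)=\sum_{i\ge1}(q_{2i}-q_{2i+2})f_s(i)=\sum_{i\ge1}q_{2i}\Delta_s(i).$$
By (13),
$$\Psi'(s)=\sum_{i\ge1}\big[q_{2i}'-2i(q_{2i}-q_{2i+2})\big]\Delta_s(i)\le0.$$
Summing (13) over $m\ge1$ also gives
$$\sum_{m\ge1}q_m'\le q_1+2\sum_{m\ge2}q_m\le2\sum_{m\ge1}q_m.$$
Consequently,
$$\Psi(\log\kappa)\le\Psi(0)=q_{2l}(0),\qquad\sum_{m\ge1}q_m(\log\kappa)\le\kappa^2\sum_{m\ge1}q_m(0). \tag{14}$$

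**Step 4: passage to the limit.** Let $\varepsilon\downarrow0$ in (14), using (6). After this limit, all $q_m$ with $m\ge n$ vanish. Now let $d_1,d_2,\dots$ enumerate the rational points of $\mathcal D$, and let $N\to\infty$. The convex hulls of $d_1,\dots,d_N$ increase to $\mathcal D$. Hence $q_m(0)$ and $q_m(\log\kappa)$ converge to the two probabilities in (12). This proves (10) and the bound on the mean.

Finally, put $i=\lceil\kappa^2l\rceil$. A binomial variable with integer mean has that mean as its median [7]. Since $\kappa^{-2}\ge l/i$, it follows that $\mathbb P(\operatorname{Bin}(i,\kappa^{-2})\ge l)\ge\frac12$. The left side of (10) is therefore at least $\frac12\mathbb P(W_\tau\ge i)$, which gives the first bound in (11). ∎

*Example 3* (Sharpness of Theorem 2). Let $J(x)=|x_n|+a\|(x_1,\dots,x_{n-1})\|_2$ with $a>0$, and let $x^0=e_n$. Then $\|x^0\|_\diamond=1$, $\kappa=1+1/\tau$, and $F+x^0/\tau=a\mathcal B\times\{\kappa\}$. By (3), for $1\le m<n$ and independent chi-square variables,
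$$\mathbb P(M_\tau>m)=\mathbb P\big(\chi_m^2/\chi_{n-m}^2<\kappa^2/a^2\big).$$

Fix $\theta>0$, take $a^2=n/(2\theta)$, and let $n\to\infty$. Then $\mathbb P(W_\tau\ge l)\to\mathbb P(\chi^2_{2l}<2\theta\kappa^2)$. So $W_\tau$ and $W$ converge to Poisson variables with means $\theta\kappa^2$ and $\theta$. Binomial thinning with probability $\kappa^{-2}$ turns the first law into the second. Thus (10) becomes an equality in the limit, for every $l$.

If instead $a$ is fixed, then $M_\tau/n\to\kappa^2/(a^2+\kappa^2)$ in probability and in mean. Hence $\mathbb EM_\tau/\mathbb EM\to\kappa^2$ as $n\to\infty$ and then $a\to\infty$.

**Remark 2.** By (9) and (11), the rule $\tau\ge10\|x^0\|_\diamond$ from [9] gives $\mathbb EM_\tau\le1.21\,\mathbb EM$ for *every* norm. Example 3 shows that $1.21$ is optimal. The first bound in (11) transfers any failure estimate for the original model to the augmented one, however small the failure probability is.

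The closest earlier result to Steps 2–4 is [2, Theorem A]. It states that a linear map of condition number $\kappa$ increases the statistical dimension $\sum_kkv_k$ of a cone by at most the factor $\kappa^2$. Together with Step 1, it would give a slightly weaker bound on the mean. Inequality (10) compares the full distributions.

**Remark 3.** Suppose $\bar z\in F$. This is the weak decomposability condition of [5], and it holds for the $\ell_1$ and nuclear norms. Then $TF=\kappa\big(\bar z+(F-\bar z)/\kappa\big)\subset\kappa F$, so $\mathbb P(M_\tau\le m)\le\mathbb P(M\le m)$ for each fixed $\tau$. For such gauges, a gain requires tuning $\tau$ to the matrix, as in Example 1.

## 5 Extension to general perturbations

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, and consider
$$\min\ J(x)+\tfrac1\tau\varphi(x)\quad\text{subject to }A_mx=A_mx^0. \tag{15}$$
Let $M_*^\varphi$ be the least $m$ for which $x^0$ solves (15) for some $\tau\in(0,\infty]$. Put $E=\partial\varphi(x^0)$.

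**Theorem 3.** *Assume that $0\notin E$ and that $\langle z,w\rangle\ge0$ for all $z\in F$ and $w\in E$. Let $V$ be independent of $M$, with $\mathbb P(V=k)=v_k(\operatorname{cone}E)$. Then, for every $m\ge0$,*
$$\mathbb P(M_*^\varphi\le m)\le\mathbb P(M-V\le m).$$
*In particular, $\mathbb E(M-M_*^\varphi)$ is at most $\mathbb EV$, the statistical dimension of $\operatorname{cone}E$.*

*Proof.* If $x^0$ solves (15), then the range of $A_m^T$ meets $F+E/\tau$, and hence meets $\operatorname{conv}(F\cup E)$. By Lemma 3, identity (5) and Lemma 4,
$$\mathbb P(M_*^\varphi\le m)\le u_{n-m}(F\cup E)\le\sum_kv_k(\operatorname{cone}E)\,\mathbb P(M\le m+k).$$
Since $M_*^\varphi\ge0$, it stochastically dominates $M-V$, and the bound on the mean follows. ∎

For example, let $J=\|\cdot\|_1$, and let $\varphi$ be differentiable, strongly convex and even in each coordinate. Then $\nabla\varphi(x^0)$ is nonzero, vanishes off the support of $x^0$, and satisfies $x_i^0\,\partial_i\varphi(x^0)\ge0$. The hypothesis holds, so every such perturbation saves at most half a measurement.

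**Remark 4.** The angle condition cannot be dropped. If $F$ and $E$ are single points at an angle $\theta\in(\pi/2,\pi)$, the argument of Example 1 gives $M=n$ and $\mathbb P(M_*^\varphi\le n-1)=\theta/\pi>\frac12$.

All three theorems concern exact recovery and use the rotation invariance of the row space of $A_m$. They do not limit the benefits of the elastic net for noisy data or correlated designs.
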